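\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{Second-Order Optimal Pure Exploration for\\ Infinite-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely many Bernoulli arms have i.i.d.\ means, each of which is at least $\alpha$ with probability at least $\eta$. Given $N$ samples, we must find an arm of mean at least $\alpha-\eps$. Gong and Sellke showed that the optimal failure probability is $\exp(-(1+o(1))cN/\log^2N)$, where $c$ is half a squared Fisher distance. We prove that the minimax failure probability is
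\[
\exp\left(-\frac{cN}{(\log N-3\log\log N+O(1))^2}\right).
\]
A single algorithm, whose only input is $N$, attains this rate for all $\alpha,\eps,\eta$ at once. The earlier algorithms never return to a discarded arm, and we show that for such algorithms the coefficient $3$ drops to at most $2$. We also find how $\eta$ enters. With $L=\log(1/\delta)$, the optimal budget for failure probability $\delta$ is $c^{-1}L(\log L-\log\log L+(1+o(1))\eta^{-1/2})^2$ as $\eta,\eps,\delta\to0$ at arbitrary relative speeds.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

In pure exploration, a learner samples bandit arms and is judged only by the arm it recommends at the end \cite{EMM06,ABM10}. When the arms are hyperparameter settings or random seeds, new ones can be generated at will. The natural model then has infinitely many arms, with means drawn from an unknown reservoir \cite{AAKA18,GM20}.

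A hard cap on the number of samples has an unusual effect in this model. An arm may look excellent at first and then deteriorate so slowly that it consumes much of the budget before being discarded. Gong and Sellke \cite{GS23} proved that this costs a factor $\log^2N$ in the error exponent, and they found the leading constant.

Their theorem leaves three questions. What is the next term in the exponent? Must an optimal algorithm be told the target? And how does the budget depend on the proportion of good arms, which is absent from the leading term? This paper addresses all three.

\subsection{Problem Formulation}

Arms $i=1,2,\dots$ have means $p_i$ drawn i.i.d.\ from a reservoir $\mu$ on $[0,1]$. Given the means, samples of arm $i$ are independent $\mathrm{Ber}(p_i)$ variables. An \emph{$N$-sample algorithm}, which may be adaptive and randomized, takes at most $N$ samples and outputs an arm $i^*$. Given $\beta=\alpha-\eps<\alpha$, it \emph{fails} if $p_{i^*}<\beta$. We assume only that $\mu$ belongs to
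\[
\cM(\alpha,\eta)=\{\mu:\ \mu([\alpha,1])\ge\eta\}.
\]
This holds when $\alpha$ is the $(1-\eta)$-quantile of $\mu$, so our upper bounds are $(\eta,\eps,\delta)$-PAC guarantees in the sense of \cite{AAKA18,GS23}. Our hard reservoirs are supported in $[0,\alpha]$. Building them with a slightly larger $\eta$ makes their $(1-\eta)$-quantile exactly $\alpha$.

Let $N^*$ be the least $N$ for which some $N$-sample algorithm fails with probability at most $\delta$ on every $\mu\in\cM(\alpha,\eta)$. Put $L=\log(1/\delta)$ and
\[
\theta(x)=\arccos(1-2x)=\int_0^x\frac{dt}{\sqrt{t(1-t)}},\qquad d=\theta(\alpha)-\theta(\beta),\qquad c=\frac{d^2}{2}.
\]
The fixed budget theorem of \cite{GS23} says that $\sqrt{cN^*/L}=(1+o(1))\log L$ when $\delta\to0$ and the other parameters are fixed. Our results can be summarized as follows; precise statements are in Subsection~\ref{sec:overview}.

\begin{theorem}[Informal]\label{thm:informal}
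For fixed $\alpha,\beta,\eta$ and $\delta\to0$,
\[
\sqrt{cN^*/L}=\log L-\log\log L+O(1),
\]
and this is attained by an algorithm which knows only its budget. If $\eta,\eps,\delta$ all tend to zero, then
\[
\sqrt{cN^*/L}=\log L-\log\log L+\frac{1+o(1)}{\sqrt\eta}.
\]
\end{theorem}

\subsection{Further Notation}

We fix an arbitrary $\varrho\in(0,1/2)$ and assume throughout that $\varrho\le\beta<\alpha\le1-\varrho$ and $0<\eta\le1-\varrho$. Constants $C$ may change from line to line. They depend on $\varrho$, and on other parameters only where we say so.

Let $\kl(q,p)$ be the relative entropy between Bernoulli laws, and let $g(p)=\log\frac p{1-p}$. On $I=[\varrho/2,1-\varrho/2]$ both $\theta$ and $g$ are increasing and bi-Lipschitz, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\left|\kl(q,p)-\tfrac12(\theta(q)-\theta(p))^2\right|\le C|\theta(q)-\theta(p)|^3,\qquad p,q\in I.
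\end{equation}
For a word $w\in\{0,1\}^n$, let $P_p(w)$ be its probability under i.i.d.\ $\mathrm{Ber}(p)$ rewards, and let $P_\mu=\int P_p\,\mu(dp)$. If $Q=\bigotimes_j\mathrm{Ber}(q_j)$, then
\begin{equation}\label{eq:llr}
\log\frac{Q(w)}{P_p(w)}=\sum_{j\le n}\kl(q_j,p)+\sum_{j\le n}(w_j-q_j)\big(g(q_j)-g(p)\big).
\end{equation}
We write $D_n=\sum_{j\le n}(w_j-q_j)$. Finally, if a sequence $(f_j)$ has running averages $F(n)=\frac1n\sum_{j\le n}f_j$, then induction on $n$ gives
\begin{equation}\label{eq:var}
\sum_{j\le n}(f_j-F(n))^2=\sum_{j=2}^nj(j-1)\big(F(j)-F(j-1)\big)^2.
\end{equation}

\subsection{Related Work}

For finitely many arms, the basic fixed budget algorithms are Successive Rejects \cite{ABM10} and Sequential Halving \cite{KKS13}. Their error exponents, and the limits of adaptation, are studied in \cite{CL16,WTP23,Gol26}. Zhao, Stephens, Szepesv\'ari and Jun \cite{ZSSJ23} showed that Sequential Halving benefits from having many good arms without knowing their number or $\eps$. Their exponent loses three logarithmic factors and an unspecified constant.

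The quantile formulation for infinitely many arms comes from \cite{AAKA18}. Reservoirs with two atoms can be searched by a series of sequential probability ratio tests \cite{MTN13,CK14}, and reservoirs with an isolated top atom are treated in \cite{dHCMC21}. For general reservoirs, Grossman and Moshkovitz \cite{GM20} introduced slowly falling rejection thresholds and gave the bound $O(L\log^2L)$ for fixed parameters. The closest work is \cite{GS23}, which obtained the sharp constant $c$. We know of no earlier result on the second-order term.

We use several ideas from these papers. Three come from \cite{GS23}:
\begin{itemize}
\item lowering $\theta$ of an arm's apparent mean linearly in $\log n$, where $n$ is its number of samples;
\item analyzing empirical means backwards in time by exchangeability;
\item bounding the time spent on rejected arms by a product supermartingale.
\end{itemize}
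The second stage of Algorithm~\ref{alg:free} is a batched form of Successive Rejects. Its first stage is a noisy knockout tournament in the spirit of \cite{FRPU94,EMM06}. Algorithm~\ref{alg:rare} combines a sequential screen as in \cite{MTN13} with thresholds as in \cite{GM20,GS23}.

\subsection{Detailed Overview of Main Results}\label{sec:overview}

\subsubsection*{The Second-Order Rate, with Unknown Parameters}

In the next three theorems, $C$ depends only on $(\varrho,\eps,\eta)$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:free} has input $N$ alone and takes at most $N$ samples. For all $\alpha,\beta,\eta$, all $N\ge C$ and all $\mu\in\cM(\alpha,\eta)$, it satisfies
\[
\bbP[p_{i^*}<\beta]\le\exp\left(-\frac{cN}{(\log N-3\log\log N+C)^2}\right).
\]
\end{theorem}

The matching lower bound holds even for algorithms which know the reservoir.

\begin{theorem}\label{thm:lower}
For each $N\ge C$ there is $\mu_N\in\cM(\alpha,\eta)$ on which every $N$-sample algorithm satisfies
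\[
\bbP[p_{i^*}<\beta]\ge\exp\left(-\frac{cN}{(\log N-3\log\log N-C)^2}\right).
\]
\end{theorem}

Solving for $N$ gives the first part of Theorem~\ref{thm:informal}.

\begin{remark}
The algorithms of \cite{GS23} use $\eps$, and they dispense with knowledge of $\alpha$ only under an extra hypothesis or with a modified target. Subsection~1.4 of the arXiv version argues that some such restriction is unavoidable, using two indistinguishable reservoirs with medians $0.4$ and $0.3$. Theorem~\ref{thm:upper} shows that no restriction is needed. In that example, an output below $0.4-\eps$ need not be below $0.3-\eps$, so a lower bound does not pass from the first reservoir to the second.
\end{remark}

\subsubsection*{The Need for Recall}

Say that an arm is \emph{touched} when it is sampled or output. An algorithm has \emph{no recall} if, once it touches a new arm, it never touches an earlier one again. The threshold algorithms of \cite{GM20,GS23} are of this kind. No choice of thresholds makes them second-order optimal.

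\begin{theorem}\label{thm:recall}
For each $N\ge C$ there is $\mu_N\in\cM(\alpha,\eta)$ on which every $N$-sample algorithm with no recall satisfies
\[
\bbP[p_{i^*}<\beta]\ge\exp\left(-\frac{cN}{(\log N-2\log\log N-C)^2}\right).
\]
\end{theorem}

The coefficients $2$ and $3$ have a heuristic explanation. Lowering $\theta$ at speed $a$ per unit of $\log n$ costs $a^2/2$ in relative entropy per sample. The descent cannot begin before $n\approx a^{-2}\asymp\log^2N$. Without recall it must end by $n\asymp N$. With recall it must end by $n\asymp N/\log N$, because an arm that still looks good can be kept in reserve, and making that arm bad has a further cost. The optimal speed is $d$ divided by the logarithmic length of this window.

\subsubsection*{Rare Good Arms}

\begin{theorem}\label{thm:rare}
Consider any sequence of parameters $(\alpha,\beta,\eta,\delta)$ along which
\begin{equation}\label{eq:regime}
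\delta\to0,\qquad\eta\to0,\qquad\frac{\eps}{1+\sqrt\eta\,\log L}\to0.
\end{equation}
Then
\[
N^*=\frac Lc\left(\log L-\log\log L+\frac{1+o(1)}{\sqrt\eta}\right)^2.
\]
\end{theorem}

Condition \eqref{eq:regime} holds whenever $\eta,\eps,\delta\to0$. It also holds for fixed $\eps$ if $\delta\to0$ and $1\gg\eta\gg1/\log^2L$. Within this regime, the leading constant of \cite{GS23} remains correct exactly when $\eta\log^2L\to\infty$.

Three limitations should be noted. We do not identify the $O(1)$ term in Theorem~\ref{thm:informal}. Our lower bounds are minimax, so the hard reservoir depends on $N$ or $\delta$. The algorithm for Theorem~\ref{thm:rare} uses all the parameters, and that theorem does not cover fixed $\eps$ with $\eta=O(1/\log^2L)$.

\section{Lower Bounds for Fixed Budget}\label{sec:lower}

We compare the true reward law with a product law under which every arm deteriorates on a deterministic schedule. The main step is to show that this costs about $a^2/2$ per sample, whenever the algorithm chooses to stop.

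\subsection{The Reservoir and the Deteriorating Arm}

Fix $\zeta\in(0,1)$, $\beta'\in[\varrho/2,\beta)$, $\gamma\in(\beta',\alpha]$ and $\bar a\in(0,1/2]$. Let $B\ge2$ be a large constant depending only on $(\varrho,\zeta)$. For $y\ge0$ define $\chi(y)\in[\beta',\gamma]$ by
\[
\theta(\chi(y))=\max\{\theta(\gamma)-y,\ \theta(\beta')\}.
\]
Note that $\theta\circ\chi$ is $1$-Lipschitz. The reservoir is
\begin{equation}\label{eq:mu}
\mu=\eta\,\delta_\alpha+(1-\eta)\sum_{l\ge1}\frac{\delta_{\chi(y_l)}}{l(l+1)},\qquad y_l=\bar a\log(1+l/B^2).
\end{equation}
Since $\log(1+x)/x$ is decreasing and square integrable on $(0,\infty)$,
\begin{equation}\label{eq:moment}
\sum_{l\ge1}\frac{y_l^2}{l(l+1)}\le\frac{C\bar a^2}{B^2}.
\end{equation}

Call a speed $a\in[\bar a,2\bar a]$ \emph{admissible} if $\eta\,\kl(\gamma,\alpha)\le(1-\zeta)a^2/2$. By Pinsker's inequality this implies $\eta(\alpha-\gamma)\le a$. For such a speed put
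\[
F(t)=2\log\Big(1+\frac{a\sqrt t}B\Big),\qquad f_n=nF(n)-(n-1)F(n-1),\qquad q_n=\chi(af_n),
\]
and let $Q^a=\bigotimes_n\mathrm{Ber}(q_n)$. The function $\sigma(t)=tF'(t)=a\sqrt t/(B+a\sqrt t)$ is increasing and less than $1$. Hence for $n\ge2$,
\[
F(n)-F(n-1)\le\sigma(n)\log\frac n{n-1}\le\frac{\sigma(n)}{\sqrt{n(n-1)}}.
\]
This gives $F(n)\le f_n\le F(n)+\sigma(n)$, and so $|f_j-F(n)|\le1+\log(n/j)$ for $j\le n$. Using \eqref{eq:var}, we obtain
\begin{equation}\label{eq:f}
\sum_{j\le n}(f_j-F(n))^2\le n\sigma(n),\qquad\sum_{j\le n}|f_j-F(n)|^3\le Cn.
\end{equation}
Finally set
\[
b(a)=\frac{\theta(\gamma)-\theta(\beta')}a,\qquad n_*=\left\lceil B^2e^{b(a)}/a^2\right\rceil.
\]
Since $F(n)\ge\log(a^2n/B^2)$, we have
\begin{equation}\label{eq:nstar}
b(a)-F(n)\le\log(n_*/n).
\end{equation}
In particular $q_n=\beta'$ for $n\ge n_*$.

\subsection{The Cost of a Single Arm}

\begin{lemma}\label{lem:single}
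There is $C_0=C_0(\varrho)$ such that the following holds for $B$ large enough. Let $a$ be admissible and let $\lambda(a)=a^2/2+C_0a^3$. Then for every bounded stopping time $T$,
\[
\bbE_{Q^a}\left[\log\frac{Q^a(w_1,\dots,w_T)}{P_\mu(w_1,\dots,w_T)}\right]\le\lambda(a)\,\bbE_{Q^a}[T\wedge n_*].
\]
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $B$ or $\zeta$. Write $u=a^2n$ and $n_1=B/a^2<n_*$. Let $l(n)$ be the least $l\ge1$ with $y_l\ge aF(n)$. Define
\[
\nu_n=\mu\quad(n\le n_1),\qquad\nu_n=\delta_{\chi(y_{l(n)})}\quad(n>n_1),\qquad\bar g_n=\int g\,d\nu_n.
\]
Jensen's inequality gives $\log P_\mu(w)\ge\int\log P_p(w)\,\nu_n(dp)-\KL(\nu_n\|\mu)$. So by \eqref{eq:llr}, for words of length $n$,
\begin{equation}\label{eq:path}
\log\frac{Q^a(w)}{P_\mu(w)}\le\Phi_n+\sum_{j\le n}(w_j-q_j)g(q_j)-D_n\bar g_n,
\end{equation}
where
\[
\Phi_n=\KL(\nu_n\|\mu)+\sum_{j\le n}\int\kl(q_j,p)\,\nu_n(dp).
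\]
For $n\ge n_*$ we have $q_n=\beta'$ and $\nu_n=\delta_{\beta'}$, so the right side of \eqref{eq:path} no longer changes with $n$. It therefore suffices to bound its expectation at stopping times $T\le n_*$. The middle term is a martingale and contributes zero. We treat the other terms in three steps.

\emph{Step 1: $\Phi_n$ for $u\le B$.} For $j\le n$ we have $f_j\le F(n)+\sigma(n)\le3/\sqrt B$. Since $|\partial_q\kl(q,\alpha)|\le C|\alpha-q|$ on $I$,
\[
\eta\,\kl(q_j,\alpha)\le\eta\,\kl(\gamma,\alpha)+C\eta af_j(\alpha-\gamma+af_j)\le\frac{(1-\zeta)a^2}2+\frac{Ca^2}{\sqrt B}.
\]
By \eqref{eq:taylor} and \eqref{eq:moment}, the other atoms of $\mu$ contribute at most $Ca^2/B$ for each $j$. Thus
\begin{equation}\label{eq:small}
\Phi_n\le(1-\zeta)u/2+Cu/\sqrt B.
\end{equation}

\emph{Step 2: $\Phi_n$ for $u>B$.} Let $l=l(n)$ and $z=y_l/a-F(n)$. We have $y_{l-1}<aF(n)\le y_l$, where $y_0=0$. Since $1\le a/\bar a\le2$, it follows that
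\[
B^2+l\ge(B+\sqrt u)^2,\qquad l-1\le(B+\sqrt u)^4.
\]
The first inequality gives $0\le z\le2/(B+\sqrt u)^2$, and hence $uz^2\le1$. The second gives
\begin{equation}\label{eq:prior}
\KL(\nu_n\|\mu)\le\log\frac{l(l+1)}{1-\eta}\le C\log u.
\end{equation}
By \eqref{eq:taylor} and \eqref{eq:f},
\[
\sum_{j\le n}\kl(q_j,\chi(y_l))\le\frac u2\big(\sigma(n)+z^2\big)+Cau.
\]
Also $u(1-\sigma(n))=uB/(B+\sqrt u)\ge\frac12\sqrt{Bu}$. Therefore
\begin{equation}\label{eq:large}
\Phi_n\le u/2+Cau-\tfrac14\sqrt{Bu}+C\sqrt u.
\end{equation}

\emph{Step 3: the term $D_T\bar g_T$.} The process $D_n\bar g_n-\sum_{j\le n}D_{j-1}(\bar g_j-\bar g_{j-1})$ is a martingale. By Cauchy--Schwarz and Markov's inequality,
\[
\bbE\big[|D_{j-1}|1_{T\ge j}\big]\le\sqrt{\bbE[D_{T\wedge(j-1)}^2]\,\bbP[T\ge j]}\le\frac{\bbE[T\wedge j]}{\sqrt j}.
\]
The sequence $\bar g_n$ is constant for $n\le n_1$ and monotone for $n>n_1$. It always lies within $Ca$ of $g(\chi(aF(n)))$. For $n\le n_1$ this follows from \eqref{eq:moment}, $\eta(\alpha-\gamma)\le a$ and $F(n_1)\le2$; for $n>n_1$ it follows from $z\le1$. As $tF'(t)\le1$, the sum of $|\bar g_j-\bar g_{j-1}|$ over each block $2^kn_1<j\le2^{k+1}n_1$ is at most $Ca$. Hence, with $U=a^2T$,
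\begin{equation}\label{eq:drift}
\big|\bbE[D_T\bar g_T]\big|\le Ca\,\bbE\sum_{k\ge0}\frac{T\wedge2^{k+1}n_1}{\sqrt{2^kn_1}}\le C\,\bbE\min\big\{U/\sqrt B,\sqrt U\big\}.
\end{equation}

For $B$ large, \eqref{eq:small} and \eqref{eq:large} show that $\Phi_n+C\min\{u/\sqrt B,\sqrt u\}\le u/2+C_0au$ for every $n$. Together with \eqref{eq:drift}, this proves the lemma.
\end{proof}

\subsection{From One Arm to the Whole Algorithm}

For the rest of this section $C$ may depend on $\zeta$. Fix an $N$-sample algorithm and a finite set of admissible speeds. When arm $i$ is first touched, we assign it a speed $a_i$ from this set as a function of the history. Let $\bbQ$ be the law under which that arm then produces a fresh reward sequence with law $Q^{a_i}$. Let $T_i$ be the total number of samples of arm $i$.

\begin{proposition}\label{prop:lower}
For the reservoir \eqref{eq:mu} and any such assignment of speeds,
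\[
\log\frac1{\bbP[p_{i^*}<\beta]}\le\bbE_\bbQ\Big[\sum_{i\ne i^*}\lambda(a_i)T_i+C_1e^{b(a_{i^*})}\Big]+C_1\bar a\big(1+b(\bar a)\big)\sqrt N,
\]
where $C_1$ depends only on $(\varrho,\zeta)$.
\end{proposition}

\begin{proof}
We may assume that arms are first touched in order, so that only $N+1$ of them matter. Let $w^i$ be the word observed from arm $i$, and put
\[
X_i=\log\frac{Q^{a_i}(w^i)}{P_\mu(w^i)},\qquad Y_i=\log\frac{Q^{a_i}(w^i)}{P_{\beta'}(w^i)}.
\]
Both are zero for an unsampled arm. Given the algorithm's internal randomness, a possible transcript has $\bbQ$-probability $\prod_iQ^{a_i}(w^i)$. The true probability of seeing this transcript and having $p_{i^*}=\beta'$ is $\mu(\{\beta'\})P_{\beta'}(w^{i^*})\prod_{i\ne i^*}P_\mu(w^i)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\frac1{\bbP[p_{i^*}<\beta]}\le\bbE_\bbQ\sum_iX_i-\bbE_\bbQ X_{i^*}+\bbE_\bbQ Y_{i^*}+\log\frac1{\mu(\{\beta'\})}.
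\end{equation}

To bound the first term, generate in advance an independent reward sequence for each pair of an arm and a speed. Condition on the internal randomness and on the sequences of all arms other than $i$. Then $a_i$ is determined, and $T_i$ is a stopping time for the rewards of arm $i$. We apply Lemma~\ref{lem:single} to every arm and use $\lambda(a)n_*\le Ce^{b(a)}$ for the output arm. This yields
\[
\bbE_\bbQ\sum_iX_i\le\bbE_\bbQ\Big[\sum_{i\ne i^*}\lambda(a_i)T_i+Ce^{b(a_{i^*})}\Big].
\]
The lemma also gives $\bbE_\bbQ\sum_iX_i\le C\bar a^2N$.

For the second term, optional stopping gives $\bbE_\bbQ e^{-X_i}=1$. Since $\min(x,0)^2\le2(e^{-x}-1+x)$,
\[
-\bbE_\bbQ X_{i^*}\le\Big(\bbE_\bbQ\sum_i\min(X_i,0)^2\Big)^{1/2}\le\Big(2\,\bbE_\bbQ\sum_iX_i\Big)^{1/2}\le C\bar a\sqrt N.
\]

For the third term, split $Y_i$ as in \eqref{eq:llr}. At speed $a$, \eqref{eq:nstar} bounds the first sum by
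\[
Ca^2\sum_{j\le n_*}\log^2(n_*/j)\le Ca^2n_*\le Ce^{b(a)}.
\]
The second sum, call it $R_i$, is a stopped martingale with increments of size at most $C\bar a\,b(\bar a)$. So $\bbE_\bbQ R_{i^*}\le(\bbE_\bbQ\sum_iR_i^2)^{1/2}\le C\bar a\,b(\bar a)\sqrt N$.

Finally, \eqref{eq:prior} at $n=n_*$ bounds the last term of \eqref{eq:jensen} by $Ce^{b(a)}$ for every admissible $a$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\zeta=1/2$ and $\gamma=\alpha$. Let $b=\log N-3\log\log N$ and give every arm the speed $a=\bar a=d/(b-1)$. Define $\beta'$ by $\theta(\beta')=\theta(\beta)-a$, so that $b(a)=b$. For large $N$, Proposition~\ref{prop:lower} gives
\[
\log\frac1{\bbP[p_{i^*}<\beta]}\le\frac{cN}{(b-1)^2}\Big(1+\frac Cb\Big)+\frac{CN}{\log^3N}+C\sqrt N.
\]
This is at most $cN/(b-C')^2$ for some $C'=C'(\varrho,\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recall}]
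Here constants may depend on $\eps$. Take $\zeta=1/2$, $\gamma=\alpha$ and $\theta(\beta')=\theta(\beta)-1/\log N$. Choose $A\ge0$ with $C_1e^{-A}\le c$. For $0\le r\le N$ put
\[
b_r=\log\frac{\max\{r,N/\log N\}}{\log^2N}-A,\qquad a^{(r)}=\frac{d+1/\log N}{b_r},\qquad\lambda_r=\lambda(a^{(r)}).
\]
With $\bar a=a^{(N)}$ and $N$ large, all these speeds are admissible, and $b(a^{(r)})=b_r$. An arm first touched when $r$ samples remain gets speed $a^{(r)}$.

Because there is no recall, $i^*$ is the last arm touched. Suppose that $r^*$ samples remain when it is first touched. Since $\lambda_r$ is nonincreasing in $r$,
\[
\sum_{i\ne i^*}\lambda(a_i)T_i\le\sum_{r=r^*+1}^N\lambda_r.
\]
Since $\lambda_N\ge c/\log^2N$, the choice of $A$ gives
\[
C_1e^{b_{r^*}}\le\lambda_N\Big(r^*+\frac N{\log N}\Big)\le\sum_{r=1}^{r^*}\lambda_r+\frac{\lambda_NN}{\log N}.
\]
Moreover $\lambda_r/\lambda_N\le(b_N/b_r)^3\le1+C\log(N/r)/\log N$, and $\sum_{r=1}^N\log(N/r)\le N$. Proposition~\ref{prop:lower} therefore bounds $\log(1/\bbP[p_{i^*}<\beta])$ by
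\[
\lambda_NN\Big(1+\frac C{\log N}\Big)+C\sqrt N\le\frac{cN}{(\log N-2\log\log N-C')^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rare}]
Fix $\zeta\in(0,1)$. Put
\[
h=\eta^{-1/2},\qquad b=\log L-\log\log L,\qquad H=b-1+(1-\zeta)h,\qquad a=\bar a=d/H.
\]
Define $\theta(\gamma)=\theta(\alpha)-(1-\zeta)ah$ and $\theta(\beta')=\theta(\beta)-a$, so that $b(a)=b$. Since $d\asymp\eps$, condition \eqref{eq:regime} gives $ah\to0$. By \eqref{eq:taylor}, $\eta\,\kl(\gamma,\alpha)\sim(1-\zeta)^2a^2/2$, so $a$ is eventually admissible. Proposition~\ref{prop:lower} with $N=N^*$ gives
\[
L\le\frac{a^2N^*}2(1+Ca)+\frac{CL}{\log L}+C\sqrt{a^2N^*}\,\log L.
\]
Here $a=O(1/\log L)$. If $a^2N^*\le2L$, the last term is $o(L/\log L)$. So in every case $a^2N^*\ge2L(1-C/\log L)$, and
\[
\sqrt{cN^*/L}\ge H\Big(1-\frac C{\log L}\Big)\ge\log L-\log\log L+(1-\zeta-o(1))h.
\]
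Since $\zeta$ is arbitrary, the bound follows.
\end{proof}

\section{An Optimal Algorithm with Unknown Parameters}\label{sec:free}

Here we prove Theorem~\ref{thm:upper}. Constants may depend on $(\varrho,\eps,\eta)$, and $N$ is large.

\subsection{The Algorithm}

\begin{algo}\label{alg:free}
Given $N$, let $m=\lceil\log^2N\rceil$, and let $K$ be the largest integer with $mK(\log K+6)\le N$. Put $K_j=\lfloor K/j\rfloor$ and $m_j=2^{-3j/2}m$. Let $J$ be the largest integer with $m_J\ge1$.
\begin{enumerate}
\item \textbf{Knockout stage.} Run the following tournament $K$ times. Take $2^J$ new arms. For $j=J,\dots,1$, pair the $2^j$ remaining arms by a fixed bracket and draw $\lceil m_j\rceil$ new samples of each. From each pair keep the arm with the larger total, breaking ties by a fair coin.
\item \textbf{Elimination stage.} Let $A_1$ be the set of $K$ winners, and forget their samples. For $j=1,\dots,K$, draw a batch of $m$ samples from each arm in $A_j$. If $j<K$, let $A_{j+1}$ consist of the $K_{j+1}$ arms of $A_j$ with the largest totals over batches $1,\dots,j$.
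\item Output the single arm in $A_K$.
\end{enumerate}
\end{algo}

Write $M=mK$. Each tournament uses at most $2\sum_{j\ge1}2^jm_j<5m$ samples, and the elimination stage uses at most $M(1+\log K)$. So the budget is respected. By the choice of $K$,
\begin{equation}\label{eq:K}
M\ge\frac N{\log K+7},\qquad\log K=\log N-3\log\log N+o(1).
\end{equation}

\subsection{Analysis of the Knockout Stage}

\begin{lemma}\label{lem:knockout}
Let $\mu\in\cM(\alpha,\eta)$ and let $p$ be the mean of a tournament winner. For every $t>0$, the expectation $\bbE\exp(t\sqrt m\,(\alpha-p)_+)$ is bounded by a constant depending only on $(t,\eta)$.
\end{lemma}

\begin{proof}
It suffices to show that for every integer $R\ge1$,
\begin{equation}\label{eq:tail}
\bbP\big[\sqrt m\,(\alpha-p)>11\cdot2^{3R/4}\big]\le\exp(-\eta2^{R-1}).
\end{equation}
If $R>J$ then $\sqrt m<2^{3R/4}$ and the event is empty. So assume $R\le J$.

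The survivors of each round have i.i.d.\ means. In each match the better arm wins with probability at least $1/2$. Hence the probability that a survivor has mean below $\alpha$ never increases. In particular it is at most $e^{-\eta}$ when $2^R$ arms remain.

For $0\le i<R$ let $\eps_i=(3\cdot2^i/m_{R-i})^{1/2}$. Then
\[
\sum_i\eps_i\le\sqrt{3/m}\;2^{3R/4}\sum_{i\ge0}2^{-i/4}\le11\cdot2^{3R/4}/\sqrt m.
\]
Let $\alpha_i=\alpha-\sum_{k<i}\eps_k$. Let $\pi_i$ be the probability that a given survivor has mean below $\alpha_i$ when $2^{R-i}$ arms remain. The next winner can be below $\alpha_{i+1}$ in only two ways. Either both contestants are below $\alpha_i$, or exactly one is, and it beats an arm that is better by more than $\eps_i$. Hoeffding's inequality gives
\[
\pi_{i+1}\le\pi_i^2+2\pi_i(1-\pi_i)e^{-3\cdot2^i}.
\]
The right side is increasing in $\pi_i\in[0,1]$. So if $\pi_i\le e^{-\phi}$ with $0\le\phi\le2^i$, then
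\[
\pi_{i+1}\le e^{-2\phi}\big(1+2\phi e^{\phi-3\cdot2^i}\big)\le\exp\Big(-2\phi\big(1-e^{-2^{i+1}}\big)\Big).
\]
We iterate from $\phi=\eta$. Since $\prod_{i\ge0}(1-e^{-2^{i+1}})\ge1/2$, this proves \eqref{eq:tail}.
\end{proof}

\subsection{Analysis of the Elimination Stage}

We follow the average reward of all surviving arms together. The first observation is that a union bound over elimination histories is affordable.

\begin{lemma}\label{lem:chains}
For a given $A_1$ of size $K$, there are at most $e^{3K}$ chains $A_1\supseteq\dots\supseteq A_K$ with $|A_j|=K_j$.
\end{lemma}

\begin{proof}
A chain is determined by the lifetimes $\max\{j:i\in A_j\}$ of the arms. These form a permutation of $(\lfloor K/i\rfloor)_{i\le K}$. Draw $K$ independent lifetimes, each equal to $l\ge1$ with probability $1/(l(l+1))$. Each chain then arises with probability at least $\prod_{i\le K}i^2/(2K^2)\ge(2e^2)^{-K}\ge e^{-3K}$.
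\end{proof}

Generate $K$ batches for every winner in advance, and fix a \emph{deterministic} chain. Let $p^\circ$ be the mean of the arm in $A_K$. For $2\le j\le K$, let $x_j$ and $x_j^-$ be the average rewards of the arms in $A_j$ over their first $j$ and first $j-1$ batches respectively. Let $x_1$ be the average first-batch reward of the arms in $A_1\setminus A_2$. We use these arms so that $x_1$ is independent of the other quantities. If the algorithm produces this chain, then
\begin{equation}\label{eq:select}
x_j^-\ge x_{j-1}\qquad(2\le j\le K),
\end{equation}
because it keeps the arms with the largest totals.

Let $\psi:[0,1]\to\mathbb R$ satisfy $\psi'(x)=\max\{x(1-x),\varrho(1-\varrho)\}^{-1/2}$. Then $\psi'$ is positive, bounded and Lipschitz. Also $x(1-x)\psi'(x)^2\le1$ and $\psi(\alpha)-\psi(\beta)=d$. Define
\[
Z_1=\psi(\alpha)-\psi(x_1)+\psi(x_K)-\psi(p^\circ),\qquad Z_j=\psi(x_j^-)-\psi(x_j)\quad(2\le j\le K).
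\]
By \eqref{eq:select}, if the algorithm produces this chain and fails, then $\sum_{j\le K}Z_j\ge d$.

Set $a=d/\log K$, and note that $a^2m\le C$. For $j\ge2$, let $\cG_j$ be the $\sigma$-field generated by the means of all winners, by $x_1$, and by the totals of each arm in $A_2$ over its first $l$ batches for $j\le l\le K$.

\begin{lemma}\label{lem:step}
For $2\le j\le K$,
\[
\log\bbE\big[e^{aMZ_j}\mid\cG_j\big]\le\frac{a^2M}2\cdot\frac{(1+Ca)K}{K_j(j-1)^2}+1.
\]
\end{lemma}

\begin{proof}
Let $n=mK_j$, and let $\xi$ be $x_j$ minus the average reward of $A_j$ in batch $j$. Then $x_j^--x_j=\xi/(j-1)$.

Given $\cG_j$, the $j$th batches of the arms in $A_j$ are independent. Each is a sample without replacement from that arm's first $jm$ rewards. By \cite[Theorem 4]{Hoe63}, the expectation of a continuous convex function of a sample sum can only increase if we sample with replacement instead. Applying this to each arm and then using the AM--GM inequality, we see that the total of these batches has moment generating function at most that of $\mathrm{Bin}(n,x_j)$. Hence for all real $s$,
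\begin{equation}\label{eq:mgf}
\log\bbE[e^{sn\xi}\mid\cG_j]\le n\min\Big\{\frac{s^2}8,\ \frac{x_j(1-x_j)s^2}2+|s|^3\Big\}.
\end{equation}
Averaging the first bound over $s=G\sqrt{2/n}$, with $G$ standard Gaussian, gives $\bbE[e^{n\xi^2}\mid\cG_j]\le\bbE e^{G^2/4}=\sqrt2$.

Now take $s=aM/(n(j-1))$, which is at most $4a$. Since $\psi'$ is Lipschitz,
\[
aMZ_j\le s\psi'(x_j)\,n\xi+\omega n\xi^2,\qquad\text{where }\omega=Ca\le1/2.
\]
H\"older's inequality with exponents $1/(1-\omega)$ and $1/\omega$, together with \eqref{eq:mgf}, gives
\[
\log\bbE\big[e^{aMZ_j}\mid\cG_j\big]\le\frac{ns^2}2(1+Ca)+1.
\]
This is the stated bound.
\end{proof}

\begin{lemma}\label{lem:ends}
We have $\log\bbE e^{aMZ_1}\le CK$.
\end{lemma}

\begin{proof}
The differences $\psi(\alpha)-\psi(x_1)$ and $\psi(x_K)-\psi(p^\circ)$ involve disjoint sets of arms, so they are independent. The second is at most $C(x_K-p^\circ)_+$, and $x_K$ is an average of $M$ samples of mean $p^\circ$. By Hoeffding's lemma it contributes at most $\log(1+e^{Ca^2M})\le CK$.

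For the first, let $\hat p_i$ be the first-batch average of arm $i$. Since $|A_1\setminus A_2|\ge K/2$ and $am\le C\sqrt m$,
\[
aM\big(\psi(\alpha)-\psi(x_1)\big)\le\sum_{i\in A_1\setminus A_2}C\sqrt m\,\big[(\alpha-p_i)_++(p_i-\hat p_i)_+\big].
\]
The summands are independent. The exponential of each has bounded expectation, by Hoeffding's lemma given $p_i$ followed by Lemma~\ref{lem:knockout}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a chain. The variables $Z_1$ and $Z_{j+1},\dots,Z_K$ are $\cG_j$-measurable. We may therefore apply Lemma~\ref{lem:step} for $j=2,\dots,K$ in turn, and then Lemma~\ref{lem:ends}. From $K/K_j\le j+2j^2/K$ we get
\[
\sum_{j=2}^K\frac K{K_j(j-1)^2}\le\log K+C.
\]
Since $a\log K=d$ and $a^2M\le CK$, it follows that
\[
\log\bbE\exp\Big(aM\sum_{j\le K}Z_j\Big)\le\frac{a^2M\log K}2+CK.
\]
Markov's inequality and Lemma~\ref{lem:chains} now give
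\[
\log\bbP[p_{i^*}<\beta]\le-aMd+\frac{a^2M\log K}2+CK=-\frac{cM}{\log K}+CK.
\]
Finally, $K\le M/\log^2N$. By \eqref{eq:K}, the right side is at most $-cN/(\log N-3\log\log N+C)^2$.
\end{proof}

\section{An Optimal Algorithm for Rare Good Arms}\label{sec:rare}

It remains to prove the upper bound in Theorem~\ref{thm:rare}. Each new arm is screened cheaply, and survivors face a falling threshold. An accepted arm is kept in reserve while the search continues with a stricter threshold.

\subsection{The Threshold Test}

The test has parameters $\gamma\in(\beta,\alpha]$ and $b\ge1$. With $A=A(\varrho)>3$ a large constant, put
\[
a=\frac{\theta(\gamma)-\theta(\beta)}{b+A},\qquad m=\lceil a^{-2}\rceil,\qquad n_b=m\lceil e^b\rceil.
\]
For $n\le m$ let $F(n)=f_n=0$. For $n>m$ let $F(n)=\sum_{j=m}^{n-1}1/j$ and $f_n=F(n)+1$. Then $F$ is the running average of $f$. Define $q_n$ for $n\le n_b$ by $\theta(q_n)=\theta(\gamma)-af_n$. Since $f_n\le b+3$,
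\begin{equation}\label{eq:margin}
\theta(q_n)\ge\theta(\beta)+(A-3)a.
\end{equation}
The test samples an arm and \emph{rejects} at the first $n\in[m,n_b]$ with $D_n<0$. If there is no such $n$, it \emph{accepts} after $n_b$ samples. Let $T$ be the number of samples used.

\begin{lemma}\label{lem:threshold}
There are $A$ and $C_2$, depending only on $\varrho$, such that for all $b\ge C$ the following hold with $\lambda=a^2/2-C_2a^3$.
\begin{enumerate}
\item[(i)] If $p\le\beta$, then $P_p[\mathrm{accept}]\le\exp(-10e^b)$.
\item[(ii)] For every $p\in[0,1]$, we have $\bbE_p[e^{\lambda T}1_{\mathrm{reject}}]\le C\exp(-2(p-\gamma)_+^2/a^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:margin}, acceptance requires the average of $n_b\ge e^b/a^2$ rewards to be at least $\beta+(A-3)a/C$. For large $A$, Hoeffding's inequality gives (i). As $\lambda m\le1$, it also bounds the contribution of $T=m$ to (ii).

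Now let $w$ be a word that is rejected at its last letter $n>m$, and let $\hat p$ be its average. Then $D_j\ge0$ for $m\le j<n$, and $-1\le D_n<0$. In particular $\hat p\le\gamma$. Also
\[
|\hat p-q_n|\le\frac1n+\frac1n\sum_{j\le n}(q_j-q_n)\le a^2+Ca\big(f_n-F(n)\big)\le Ca.
\]
So $\hat p\in I$, and $\theta(\hat p)=\theta(\gamma)-a(F(n)+z)$ with $|z|\le C$. Identity \eqref{eq:var} gives $\sum_{j\le n}(f_j-F(n))^2\ge n-m$. Since $|f_j-F(n)|\le1+\log(n/j)$, \eqref{eq:taylor} yields
\[
\sum_{j\le n}\kl(q_j,\hat p)\ge\frac{a^2(n-m)}2-C_2a^3n\ge\lambda n-1.
\]
The sequence $q_j$ is nonincreasing, and it is constant for $j\le m$. Summation by parts gives
\[
\sum_{j\le n}(w_j-q_j)\big(g(q_j)-g(\hat p)\big)=\sum_{j=m}^{n-1}D_j\big(g(q_j)-g(q_{j+1})\big)+D_n\big(g(q_n)-g(\hat p)\big)\ge-Ca.
\]
By \eqref{eq:llr}, $P_{\hat p}(w)\le Ce^{-\lambda n}Q(w)$, where $Q=\bigotimes_j\mathrm{Ber}(q_j)$. Pinsker's inequality then gives
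\[
e^{\lambda n}P_p(w)=e^{\lambda n-n\kl(\hat p,p)}P_{\hat p}(w)\le Ce^{-2m(p-\gamma)_+^2}Q(w).
\]
No rejected word is a prefix of another, so their $Q$-probabilities sum to at most $1$. This proves (ii).
\end{proof}

\subsection{The Screen}

Fix $\zeta\in(0,1/4)$. From now on constants may depend on $\zeta$, and all statements are meant to hold far enough along a sequence satisfying \eqref{eq:regime}. Put
\[
h=\eta^{-1/2},\qquad\ell=L/\log L,\qquad b_0=\log\ell,\qquad H=b_0+A+(1+\zeta)(1+2\zeta)h,\qquad a_0=d/H.
\]
Define $\gamma$ by $\theta(\gamma)=\theta(\beta)+a_0(b_0+A)$. Let $v=\alpha(1-\alpha)$ and $\Delta=(\alpha-\gamma)/(1+2\zeta)$. Condition \eqref{eq:regime} gives $a_0h\to0$, so
\begin{equation}\label{eq:Delta}
\Delta\sim(1+\zeta)\sqrt v\,a_0h\to0.
\end{equation}
We use two reference means, $p'=\alpha-\Delta$ and $p''=\alpha-(1+\zeta)\Delta=\gamma+\zeta\Delta$.

Let $S_n$ be the total of an arm's first $n$ rewards, and define
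\[
\tau=\inf\{n:\ S_n-n(\alpha-\Delta/2)\le-\zeta v/\Delta\}.
\]
Put $\omega=\eta\log^2(1/\eta)$, and let $n_s$ be the least $n$ with $P_{p'}[\tau>n]\le\omega$. The screen takes $\tau\wedge n_s$ samples, and the arm \emph{passes} if $\tau>n_s$. The passing probability $\pi(p)$ is nondecreasing in $p$.

\begin{lemma}\label{lem:screen}
The screen satisfies
\[
\pi(\alpha)\ge\frac\zeta{1+\zeta},\qquad\pi(p')\ge\varrho\omega,\qquad\pi(p'')=o(\eta),
\]
as well as
\[
\frac{a_0^2}2\bbE_{p'}[\tau]\le(1+o(1))\frac{\zeta\eta}{(1+\zeta)^2},\qquad a_0^2n_s=o(\omega).
\]
\end{lemma}

\begin{proof}
Under $P_\alpha$, the process $\exp(-s(S_n-n(\alpha-\Delta/2)))$ is a supermartingale for some $s\sim\Delta/v$. The maximal inequality gives $P_\alpha[\tau<\infty]\le e^{-\zeta+o(1)}$. This is eventually less than $1/(1+\zeta)$, which proves the bound on $\pi(\alpha)$.

A reward of $1$ never triggers $\tau$. So $\pi(p')\ge p'P_{p'}[\tau>n_s-1]\ge\varrho\omega$.

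Under $P_{p'}$ the walk has drift $-\Delta/2$ and overshoot at most $1$. Wald's identity gives $\bbE_{p'}[\tau]\le2(\zeta v/\Delta+1)/\Delta$. The bound on $\bbE_{p'}[\tau]$ then follows from \eqref{eq:Delta}.

For $n\ge4\zeta v/\Delta^2$, the event $\tau>n$ forces $S_n\ge n(p'+\Delta/4)$. Hoeffding's inequality therefore gives $n_s\le C\log(1/\eta)/\Delta^2$. Hence $a_0^2n_s\le C\eta\log(1/\eta)=o(\omega)$.

In the other direction, the data processing inequality gives
\[
n_s\kl(\alpha,p')\ge\kl(\pi(\alpha),\pi(p'))\ge\pi(\alpha)\log(1/\omega)-\log2.
\]
So $n_s\Delta^2\ge\log(1/\eta)/C$. In particular, passing forces $S_{n_s}\ge n_sp'$. On that event the likelihood ratio of $P_{p''}$ to $P_{p'}$ is at most $e^{-n_s\kl(p',p'')}\le\eta^{1/C}$. Thus $\pi(p'')\le\omega\eta^{1/C}=o(\eta)$.
\end{proof}

\subsection{The Algorithm and Its Analysis}

Let $\bar k=\lceil\log\log L\rceil$, and let $b_k=b_0+k$ for $0\le k\le\bar k$. A \emph{level-$k$ trial} screens a new arm and rejects it if it does not pass. If it passes, the trial runs the threshold test with parameters $(\gamma,b_k)$ on fresh samples. Let $a_k$ and $\lambda_k$ be the values of $a$ and $\lambda$ for this test. This agrees with the earlier definition of $a_0$, and both sequences decrease in $k$.

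\begin{algo}\label{alg:rare}
Set $N=\lceil(L+3\ell)/\lambda_0\rceil$. For $k=0,\dots,\bar k$, run level-$k$ trials until one accepts. Stop when $N$ samples have been used or level $\bar k$ is complete. Output the most recently accepted arm, or any arm if none has been accepted.
\end{algo}

\begin{lemma}\label{lem:trial}
Let $\mu\in\cM(\alpha,\eta)$ and $0\le k\le\bar k$. Let $T$ be the total length of a level-$k$ trial and $p\sim\mu$ the mean of its arm. Then
\[
\bbE\big[e^{\lambda_kT}1_{\mathrm{reject}}\big]\le1,\qquad\bbP[p<\beta\mid\mathrm{accept}]\le\exp(-10e^k\ell).
\]
\end{lemma}

\begin{proof}
All estimates below are uniform in $\mu$ and $k$. Let $\phi(p)=\bbE_p[e^{\lambda_kT}1_{\mathrm{reject}}]$, and let $\kappa(p)$ be the same expectation for the threshold test alone. By Lemma~\ref{lem:threshold}, $\kappa\le C$ everywhere. Moreover $\kappa=o(1)$ on $[p'',1]$, because $(p''-\gamma)/a_k\ge\zeta\Delta/a_0\to\infty$. Since $\lambda_kn_s\to0$,
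\begin{equation}\label{eq:phi}
\phi(p)-1\le(1+o(1))\frac{a_0^2}2\bbE_p[\tau\wedge n_s]-\pi(p)\big(1-2\kappa(p)\big).
\end{equation}

Suppose first that $p\le p'$. Then $\bbE_p[\tau]\le\bbE_{p'}[\tau]$. The term $-\pi(p)(1-2\kappa(p))$ is $o(\eta)$ if $p\le p''$, and it is nonpositive otherwise. So Lemma~\ref{lem:screen} gives $\phi(p)-1\le(1+o(1))\zeta\eta/(1+\zeta)^2$.

Suppose next that $p>p'$. The first term on the right of \eqref{eq:phi} is $o(\omega)$, while $\pi(p)\ge\varrho\omega$. So $\phi(p)-1\le-(1-o(1))\pi(p)$. Integrating over $\mu$, we find
\[
\int(\phi-1)\,d\mu\le\eta\left(\frac\zeta{(1+\zeta)^2}-\frac\zeta{1+\zeta}+o(1)\right)<0.
\]

For the second claim, a trial accepts with probability at least $(1-o(1))\eta\pi(\alpha)\ge\eta/C$. It accepts an arm of mean below $\beta$ with probability at most $\pi(p'')\exp(-10e^{b_k})$. Since $\pi(p'')=o(\eta)$, the claim follows.
\end{proof}

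\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rare}]
Run all levels to completion, ignoring the budget. Let $W_k$ be the number of samples spent on rejected trials at level $k$, and let $p^{(k)}$ be the mean of the arm accepted at that level. Trials within a level are i.i.d.\ and different levels use different arms. So the variables $W_0,\dots,W_{\bar k},p^{(0)},\dots,p^{(\bar k)}$ are independent.

By Lemma~\ref{lem:trial}, the running product of $e^{\lambda_kT}1_{\mathrm{reject}}$ over level-$k$ trials is a nonnegative supermartingale. It takes the value $e^{\lambda_kW_k}$, so $\bbP[W_k>t]\le e^{-\lambda_kt}$. Hence $W_0+\dots+W_k$ is stochastically dominated by a sum of $k+1$ independent exponential variables of rate $\lambda_k$. For $t\le N$ this gives
\[
\bbP[W_0+\dots+W_k>t]\le(1+\lambda_0N)^ke^{-\lambda_kt}\le e^{-\lambda_kt+o(\ell)}.
\]

Let $E_k$ be the event that level $k$ is not complete within $N$ samples. It equals $\{W_0+\dots+W_k>N-t_k\}$, where $t_k=\sum_{j\le k}(n_s+n_{b_j})$. We have
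\[
\lambda_kt_k\le\sum_{j\le k}e^{b_j}\le2e^k\ell,\qquad\lambda_kN\ge\Big(1-\frac{2k}{b_0}\Big)(L+3\ell)\ge L+3\ell-3k\ell.
\]
Therefore
\[
\bbP[E_k]\le\exp\big(-L+(3k+2e^k-3+o(1))\ell\big).
\]

If the algorithm fails, then one of the following $\bar k+2$ events occurs:
\[
E_0,\qquad E_k\cap\{p^{(k-1)}<\beta\}\quad(1\le k\le\bar k),\qquad\{p^{(\bar k)}<\beta\}.
\]
Each has probability at most $e^{-L-\ell/2}$. For $E_0$ this is the bound above. For the middle events, use independence, Lemma~\ref{lem:trial} and the inequality $3k+2e^k\le10e^{k-1}$. For the last, use Lemma~\ref{lem:trial} and $e^{\bar k}\ell\ge L$. So the failure probability is at most $(\bar k+2)e^{-L-\ell/2}\le\delta$, and $N^*\le N$.

Finally, $a_0=O(1/\log L)$, so
\[
\sqrt{cN/L}=H\big(1+O(1/\log L)\big)\le\log L-\log\log L+(1+4\zeta)h.
\]
Since $\zeta$ can be taken arbitrarily small, the proof is complete.
\end{proof}

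\end{document}
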